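# On Repetition of Programs in Uniform Learning of Recursive Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Zilles' model of uniform learning a learning problem is described by an infinite list of programs. Suppose that all total programs in the list compute the same function. If almost all programs are total, that function can be learned uniformly, whereas infinitely many total programs are not enough. We ask how much repetition is needed, and what a given pattern of repetition is worth.

A single probabilistic strategy, working for all descriptions, identifies the target with probability at least the lower density of its set of indices. Within a natural class of functions $g$, a success probability of $g(\text{lower density})$ can be guaranteed exactly if $g$ is dual feasible in the sense of bin packing. Our main theorem shows that densities account for every such guarantee: relative to all sufficiently strong oracles, a Borel guarantee is attainable if and only if it is dominated by an abstract lower density. For Borel filters it follows that repetition either allows deterministic learning or is of no use at all. If the hypotheses have to be taken from the given list, even density one guarantees nothing.

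# 1 Introduction

Imagine that you are watching the values of an unknown function, and that somebody hands you an infinite pile of copies of a program for it. Some copies are intact. The others are damaged: they may print wrong values, and each of them runs forever on some input. How many copies have to be intact for the pile to help you?

This situation arises in the model of uniform learning studied by Zilles [Zi00, Zi01]. There a strategy receives an index $b$ of a list $\varphi^b_0,\varphi^b_1,\ldots$ and has to identify the total functions in the list from their values. Strengthening a result of Jantke [Ja79], Zilles proves that this is impossible even for lists with one total entry and for behaviourally correct identification in an acceptable numbering [Zi00, Theorem 6.1]. She then tries repeating that entry, with the list itself as the hypothesis space. Infinitely many repetitions do not suffice, but cofinitely many do [Zi00, Corollary 6.3 and Proposition 6.4]. We examine the range between these extremes, for both kinds of hypothesis spaces.

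Section 3 introduces abstract densities and shows that each effective one yields a strategy. Its success probability is at least the lower density of the intact copies, as if it could draw a natural number at random. Section 4 determines the attainable trade-offs between asymptotic density and success probability. Section 5 contains the main result, a converse to Section 3: whatever can be guaranteed on the basis of the positions of the intact copies is already guaranteed by some abstract density. This converse and its consequences for arbitrary Borel families hold relative to all sufficiently strong oracles, and we show that this proviso is necessary. The other results use no oracles. Section 6 treats the list as the hypothesis space. There Zilles' positive result is destroyed by arbitrarily sparse exceptions, unless the strategy may toss coins.

The closest earlier work concerns frequency identification, which goes back to Podnieks [Po74]. Pitt [Pi89] proved that for $1/(k+1)<p\le 1/k$, frequency $p$, probability $p$ and teams of $k$ learners have the same power. Case, Kaufmann, Kinber and Kummer [CKKK97] determined optimal success probabilities when the learner is supplied with a frequency computation of the target, or with a tree of bounded variation, width or rank containing it. A list can be read as the output of a frequency learner. So the value in our Corollary 4.3 is the expected one, and Pitt's simulation gives the behaviourally correct version of its positive half. Those results fix one kind of information and one threshold. Theorem 4.2 treats all thresholds simultaneously, and Theorem 5.1 characterizes all Borel guarantees based on repetition.

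Several tools are borrowed. Our diagonalization combines the self-referential descriptions of [Zi00] with the counting of erring learners known from team hierarchies [Sm82, Da83, Pi89]. The use of Borel determinacy is modelled on Laczkovich and Recław [LR09], who applied it to a filter game of Laflamme. Their dichotomy enters Section 5.2. Learnability relative to all sufficiently strong oracles has been studied for PAC learning in [HA24].

# 2 Preliminaries

## 2.1 Notation

For recursion theory see [Ro87]. The prefix relation on strings and functions is $\sqsubseteq$, its strict version is $\sqsubset$, and $f{\restriction}n=(f(0),\ldots,f(n-1))$. "Almost all" means all but finitely many. Subsets of $\mathbb N$ are identified with points of $\{0,1\}^{\mathbb N}$, and $\Pr$ is the fair coin measure on that space.

Fix an acceptable numbering $\tau$ of the unary partial-recursive functions and an acceptable numbering $\varphi$ of the binary ones. A *description* $b$ yields the programs $\varphi^b_i(x)=\varphi(b,i,x)$. Its *recursive core* $\mathcal R_b$ is the set of total functions among them. Put
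$$\mathrm{Ind}_b(f)=\{i\mid \varphi^b_i=f\},\qquad B_1=\{b\mid \operatorname{card}\mathcal R_b=1\}.$$
For $b\in B_1$ let $f_b$ be the element of $\mathcal R_b$, and let $A_b=\mathrm{Ind}_b(f_b)$.

## 2.2 Inference Criteria and Probabilistic Strategies

A uniform strategy $S$ produces the hypotheses $S(b,f{\restriction}n)$, $n\in\mathbb N$. Outside Section 6 they are interpreted in $\tau$. A run is successful if all hypotheses are defined and the following holds.

- **EX** [Go67]: they converge to an index of $f$.
- **CONS-TOTAL** [JB81]: in addition, each of them computes a total function agreeing with the data seen.
- **BC$^a$**, $a\in\mathbb N$ [CS83]: almost all of them compute $f$ correctly on all but at most $a$ arguments. We write BC for BC$^0$.
- **BC$^*$** [CS83]: almost all of them compute a finite variant of $f$.

Each criterion implies the next. With respect to $\tau$, all recursive functions are BC$^*$-learnable without any description [CS83], so this criterion occurs only in Section 6.

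A *probabilistic* strategy also reads a coin sequence $\rho\in\{0,1\}^{\mathbb N}$. We denote by $\mathrm{suc}_I(S,b,f)$ the probability that its run on $b$ and $f$ is successful under the criterion $I$. For $b\in B_1$ we omit the argument $f=f_b$. Unsuccessful runs may diverge.

A *team* of deterministic strategies succeeds if one of its members does. Choosing a member at random turns a successful team of size $k$ into a strategy with success probability at least $1/k$.

# 3 Definition of Abstract Densities

## 3.1 Weightings

At any moment a strategy has seen only finitely many programs support a given prediction. A weighting tells it how much such support counts, under increasingly strict standards $m$.

**Definition 3.1 (Weightings and Their Densities)** *A weighting assigns a real number $w(m,D)\in[0,1]$ to every $m\in\mathbb N$ and every finite $D\subseteq\mathbb N$, such that $w$ is nonincreasing in $m$ and nondecreasing in $D$. For arbitrary $Y\subseteq\mathbb N$ let $w(m,Y)$ be the supremum of $w(m,D)$ over the finite $D\subseteq Y$. The upper and lower densities of $w$ are*
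$$w^*(Y)=\inf_m w(m,Y),\qquad w_*(A)=\inf_{Y\supseteq A}\bigl(w^*(Y)-w^*(Y\setminus A)\bigr).$$
*The weighting is effective if $\{(m,D,q)\mid q\in\mathbb Q,\ q<w(m,D)\}$ is r.e.*

The standard example is
$$d(m,D)=\sup_{n>m}\frac{\operatorname{card}(D\cap[0,n))}{n}.$$
Here $d^*$ is upper asymptotic density and $d_*$ is lower asymptotic density. For the latter, one inequality follows from $\limsup(x_n+y_n)\ge\limsup x_n+\liminf y_n$, and the other from taking $Y=\mathbb N$.

## 3.2 Basic Results

**Theorem 3.1** *Let $w$ be an effective weighting.*

1. *There is a probabilistic strategy $S$ such that for all $b\in\mathbb N$ and all $f\in\mathcal R_b$*
$$\mathrm{suc}_{\text{CONS-TOTAL}}(S,b,f)\ge w_*(\mathrm{Ind}_b(f)).$$
2. *For every $k\ge1$ there is a team of $k$ strategies which succeeds under CONS-TOTAL whenever $w_*(\mathrm{Ind}_b(f))>1/(k+1)$.*

**Proof:** Given $b$, let $Y_\sigma=\{i\mid\sigma\sqsubseteq\varphi^b_i\}$. These sets are uniformly r.e. For a string $\sigma$ and a rational $q$ define $\eta_{\sigma,q}(x)$ by the instruction

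"Search for $\beta\sqsupseteq\sigma$ with $|\beta|>x$ and $w(|\sigma|,Y_\beta)>q$. Return $\beta(x)$ for the first $\beta$ found."

A $\tau$-index of $\eta_{\sigma,q}$ can be computed from $b,\sigma,q$.

Let a threshold $\theta\in[0,1]$ be given by rationals $q_m\le\theta$ converging to $\theta$. Write $\eta_m$ for $\eta_{f\restriction m,\,q_m}$. On input $(b,f{\restriction}n)$, the strategy $S_\theta$ tests $m=0,\ldots,n$ in turn. It puts out the index of the first $\eta_m$ that agrees with $f$ below $n$.

Fix $f\in\mathcal R_b$ and put
$$A=\mathrm{Ind}_b(f),\qquad r=\inf_n w^*(Y_{f\restriction n}),\qquad s=\inf_n w^*(Y_{f\restriction n}\setminus A).$$
Every $Y_{f\restriction n}$ contains $A$, so $r-s\ge w_*(A)$. Assume $s<\theta<r$.

**Claim 1** Every $\eta_m$ is total and extends $f{\restriction}m$.

**Claim 2** $\eta_m=f$ for almost all $m$.

*Proof of Claim 1:* The search on input $x$ ends, because $\beta=f{\restriction}(m+x+1)$ satisfies $w(m,Y_\beta)\ge r>q_m$. Any string found extends $f{\restriction}m$.

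*Proof of Claim 2:* Choose $n_0\le m_0$ with $w(m_0,Y_{f\restriction n_0}\setminus A)<\theta$. Let $m\ge m_0$ be so large that $q_m$ exceeds this value. If $\beta\sqsupseteq f{\restriction}m$ is not a prefix of $f$, then $Y_\beta\subseteq Y_{f\restriction n_0}\setminus A$, and hence $w(m,Y_\beta)<q_m$. Thus the search finds only prefixes of $f$.

By the two claims, all hypotheses of $S_\theta$ are defined, total and consistent. They converge to the index of the first $\eta_m$ equal to $f$.

For the first assertion, read the coin sequence as the binary expansion of $\theta$, and let $q_m$ be given by its first $m$ digits. Then $\Pr(s<\theta<r)=r-s$. For the second, use the $k$ thresholds $\theta=q_m=j/(k+1)$, $1\le j\le k$. Every open subinterval of $[0,1]$ longer than $1/(k+1)$ contains one of them.

*qed Theorem 3.1*

For the negative results we record what the hypotheses of a strategy compute.

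**Definition 3.2 (Forecasts)** *A forecast is a set $\Phi$ of quadruples $(u,\sigma,x,y)$, with $u,\sigma$ binary strings and $x,y\in\mathbb N$, such that*
$$\Phi^\rho_\sigma=\{(x,y)\mid (u,\sigma,x,y)\in\Phi\text{ for some }u\sqsubseteq\rho\}$$
*is a partial function for all $\rho$ and $\sigma$. Fix $a\in\mathbb N$. For $f\in\{0,1\}^{\mathbb N}$ and binary strings $\gamma\sqsubset\beta$ we define two sets of coin sequences.*

- *$\rho\in Q_\Phi(f)$ if, for almost all $n$, we have $\Phi^\rho_{f\restriction n}(x)=f(x)$ for all but at most $a$ arguments $x$.*
- *$\rho\in E_\Phi(\gamma,\beta)$ if, for some $n$ with $|\gamma|\le n<|\beta|$, the value $\Phi^\rho_{\beta\restriction n}(x)$ is defined and different from $\beta(x)$ for more than $a$ arguments $x<|\beta|$.*

If $\Phi$ is an increasing union of finite sets $\Phi_t$, then $\Pr E_{\Phi_t}(\gamma,\beta)$ increases to $\Pr E_\Phi(\gamma,\beta)$. Each term is a rational number computable from $\Phi_t,\gamma,\beta$.

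A probabilistic strategy $S$ and a description $b$ determine a forecast $\Phi^{S,b}$, which is r.e. uniformly in $b$. It contains $(u,\sigma,x,y)$ if $S$, on input $(b,\sigma)$ and reading only the coins $u$, puts out an index $j$ with $\tau_j(x)=y$. For binary $f$ we have
$$\mathrm{suc}_{\mathrm{BC}^a}(S,b,f)\le\Pr Q_{\Phi^{S,b}}(f).$$

The next lemma says that successful runs can be made to err in addition to those runs which keep erring anyway.

**Lemma 3.2** *Let $\gamma_0\sqsubset\gamma_1\sqsubset\cdots$ be binary strings with union $f$, such that $\Pr E_\Phi(\gamma_s,\gamma_{s+1})\ge c$ for all $s$. Then for every string $\gamma\sqsubseteq f$*
$$\sup_{\beta\sqsupset\gamma}\Pr E_\Phi(\gamma,\beta)\ge c+\Pr Q_\Phi(f).$$

**Proof:** Let $L$ be the set of those $\rho$ lying in infinitely many of the sets $E_\Phi(\gamma_s,\gamma_{s+1})$. Then $\Pr L\ge c$, and $L$ is disjoint from $Q_\Phi(f)$. For $n\ge|\gamma|$ let $\beta_n$ be $f{\restriction}n$ followed by the bits $1-f(n),\ldots,1-f(n+2a)$.

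If $\rho\in L$, choose $s$ with $\gamma\sqsubseteq\gamma_s$ and $\rho\in E_\Phi(\gamma_s,\gamma_{s+1})$. Then $\rho\in E_\Phi(\gamma,\beta_n)$ for all $n\ge|\gamma_{s+1}|$.

If $\rho\in Q_\Phi(f)$ and $n$ is large, then $\Phi^\rho_{f\restriction n}$ agrees with $f$ at $a+1$ or more of the inverted positions. So again $\rho\in E_\Phi(\gamma,\beta_n)$.

Fatou's lemma now gives $\liminf_n\Pr E_\Phi(\gamma,\beta_n)\ge\Pr L+\Pr Q_\Phi(f)$.

*qed Lemma 3.2*

# 4 Uniform Learning from Descriptions of Given Asymptotic Density

We first show that disjoint patterns of repetition have to share one unit of success probability.

**Theorem 4.1** *Let $C_0,\ldots,C_k$ be pairwise disjoint infinite recursive sets, and let $p_0,\ldots,p_k\ge0$ be rationals with sum $1$. For every probabilistic strategy $S$ and every $a\in\mathbb N$ there are $b\in B_1$ and $j\le k$ such that $A_b$ is a cofinite subset of $C_j$ and $\mathrm{suc}_{\mathrm{BC}^a}(S,b)\le p_j$.*

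**Proof:** Let $c_j=\sum_{i<j}p_i$, so that $c_0=0$ and $c_{k+1}=1$. Given $b$, write $\Phi=\Phi^{S,b}$, and let $\Phi_t$ be the part enumerated within $t$ steps. We construct a list of programs.

Each *level* $j\le k$ has a binary string $\alpha_j$ and finitely many *active* programs from $C_j$. The values defined so far for each of these programs form the string $\alpha_j$. We always have $\alpha_k\sqsubseteq\cdots\sqsubseteq\alpha_0$. Initially all strings are empty and no program is active.

*Step $t$:*

1. Find the largest $j\ge1$ for which some $\beta\sqsupset\alpha_j$ with $|\beta|\le t$ satisfies $\Pr E_{\Phi_t}(\alpha_j,\beta)>c_j$, and take the first such $\beta$. If there is no such $j$, take $j=0$ and $\beta=\alpha_00$. We say that level $j$ *acts*.
2. Retire the active programs of all levels below $j$. They are never extended again.
3. Activate the least unused member of $C_j$, and extend all active programs of level $j$ to $\beta$.
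4. Set $\alpha_0,\ldots,\alpha_j$ to $\beta$.

*End Step $t$*

Programs that are never activated remain nowhere defined. By the recursion theorem, fix $b$ such that the list constructed from $b$ is $\varphi^b$.

Let $j$ be the largest level acting infinitely often, and consider the steps after the last action of any higher level. In these steps $\alpha_j$ runs through strings $\gamma_0\sqsubset\gamma_1\sqsubset\cdots$ with $\Pr E_\Phi(\gamma_s,\gamma_{s+1})\ge c_j$. Almost all members of $C_j$ are activated in these steps, and they compute $f=\bigcup_s\gamma_s$. Any other member of $C_j$ computes $f$ or has been retired. Programs of lower levels are eventually retired, and those of higher levels are extended only finitely often. Hence $\mathcal R_b=\{f\}$, and $A_b$ is a cofinite subset of $C_j$.

If $j<k$, let $\gamma$ be the final value of $\alpha_{j+1}$. Then $\gamma\sqsubseteq f$, and $\Pr E_\Phi(\gamma,\beta)\le c_{j+1}$ for all $\beta\sqsupset\gamma$, since otherwise a level above $j$ would act again. If $j=k$, the same bound holds trivially for the empty string $\gamma$. Lemma 3.2 yields $\Pr Q_\Phi(f)\le c_{j+1}-c_j=p_j$.

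*qed Theorem 4.1*

A function $g:[0,1]\to[0,1]$ is called *dual feasible* if $\sum_jx_j\le1$ implies $\sum_jg(x_j)\le1$ for all finite sequences $(x_j)$. Such functions are used to obtain lower bounds in bin packing [FS01]. They turn out to be exactly the attainable trade-offs between density and success probability.

**Theorem 4.2** *Let $g:[0,1]\to[0,1]$ be nondecreasing and left-continuous with $g(0)=0$. Assume that the relation $q<g(x)$ is r.e. on the rationals. Then the following conditions are equivalent:*

1. *Some probabilistic $S$ satisfies $\mathrm{suc}_{\text{CONS-TOTAL}}(S,b,f)\ge g(d_*(\mathrm{Ind}_b(f)))$ for all $b$ and all $f\in\mathcal R_b$.*
2. *Some probabilistic $S$ and some $a\in\mathbb N$ satisfy $\mathrm{suc}_{\mathrm{BC}^a}(S,b)\ge g(d_*(A_b))$ for all $b\in B_1$.*
3. *$g$ is dual feasible.*

**Proof:** Clearly 1 implies 2.

*2 implies 3:* Suppose $\sum_jx_j\le1<\sum_jg(x_j)$. Omitting terms and using left-continuity, we may assume that all $x_j$ are rational and all $g(x_j)$ are positive. Choose pairwise disjoint sets $C_j$ of density $x_j$, each a finite union of residue classes. Choose rationals $0\le p_j<g(x_j)$ with sum $1$. Then Theorem 4.1 refutes condition 2.

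*3 implies 1:* For $x\in[0,1]$ let $G(x)$ be the supremum of the sums $g(x_1)+\cdots+g(x_n)$, taken over positive rationals with $x_1+\cdots+x_n<x$, where $G(0)=0$. Dual feasibility gives $G\le1$. The function $G$ is nondecreasing and left-continuous, and
$$G(x+y)\ge G(x)+g(y)\quad\text{for }x>0\text{ and rational }y>0\text{ with }x+y\le1.$$
Thus $w(m,D)=G(d(m,D))$ is an effective weighting. By left-continuity, $w(m,Y)=G(d(m,Y))$ for all $Y$.

Let $A\subseteq Y$, and let $y$ be a rational with $0<y<d_*(A)$. The number $x=d^*(Y)-y$ exceeds $d^*(Y\setminus A)$, so $w^*(Y\setminus A)\le G(x)$. On the other hand,
$$w^*(Y)\ge G(x+y)\ge G(x)+g(y).$$
Hence $w_*(A)\ge g(y)$. By left-continuity and $g(0)=0$ we obtain $w_*(A)\ge g(d_*(A))$ for all $A$. Now apply Theorem 3.1.

*qed Theorem 4.2*

For example, $g(x)=x$ is attainable, and no other dual feasible function lies above it. For a single threshold we obtain the following.

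**Corollary 4.3** *Let $0<\alpha\le1$ and $k=\lfloor1/\alpha\rfloor$. On $\{b\in B_1\mid d_*(A_b)\ge\alpha\}$ the best success probability that can be guaranteed is $1/k$, and the least size of a successful team is $k$. This holds for CONS-TOTAL, EX and every BC$^a$. In particular, deterministic uniform learning is possible if and only if $\alpha>1/2$.*

**Proof:** Since $\alpha>1/(k+1)$, Theorem 3.1 supplies a team of size $k$. For optimality apply Theorem 4.1 to the $k$ residue classes modulo $k$, with all $p_j=1/k$.

*qed Corollary 4.3*

# 5 Uniform Learning from Arbitrary Patterns of Repetition

A set of indices may be large in many senses that seem unrelated to density. We now show that a strategy can profit from such largeness only as far as some weighting measures it.

## 5.1 Characterization of Attainable Guarantees

**Definition 5.1 (Guarantees)** *A guarantee is a Borel function $h:\wp\mathbb N\to[0,1]$ with $h(\emptyset)=0$ whose value is unaffected by finite changes of its argument.*

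Since $h$ need not be effective, we admit oracles. *Relative to $Z$*, the strategies and the numberings $\varphi$ and $\tau$ all have access to $Z$, so the targets are $Z$-recursive. A statement holds *for all sufficiently strong oracles* if there is a $Z_0$ such that it holds relative to every $Z\ge_TZ_0$. Countably many such statements hold simultaneously above the join of their oracles $Z_0$. All preceding proofs relativize.

**Theorem 5.1** *For every guarantee $h$ the following conditions are equivalent:*

1. *There is a weighting $w$ with $h\le w_*$.*
2. *For all sufficiently strong oracles, some probabilistic $S$ satisfies $\mathrm{suc}_{\text{CONS-TOTAL}}(S,b,f)\ge h(\mathrm{Ind}_b(f))$ for all $b$ and all $f\in\mathcal R_b$.*
3. *For every $Z_0$ there is a $Z\ge_TZ_0$ relative to which some probabilistic $S$ and some $a\in\mathbb N$ satisfy $\mathrm{suc}_{\mathrm{BC}^a}(S,b)\ge h(A_b)$ for all $b\in B_1$.*

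**Proof:** Every weighting is effective relative to some oracle, so 1 implies 2 by Theorem 3.1. Clearly 2 implies 3. To derive 1 from 3 we use a game $\Gamma_a$ for each $a\in\mathbb N$.

The *Describer* maintains binary strings $\xi_0,\xi_1,\ldots$, called programs. The *Forecaster* maintains a finite forecast. All of these are initially empty. In each round the Describer appends finitely many bits to finitely many programs. Then the Forecaster adds finitely many quadruples, such that the result is still a forecast. Either player may pass.

At the end of the play let $\Phi$ be the union of the forecasts, and let $A$ be the set of those $i$ for which $\xi_i$ has become infinite. The Describer wins if $A\ne\emptyset$, all $\xi_i$ with $i\in A$ equal the same sequence $f$, and
$$\Pr Q_\Phi(f)<h(A).$$

There are only countably many moves. The objects $A$, $f$ and $\Phi$ are Borel functions of the play, and the measure of a section of a Borel set is a Borel function of the parameter. So the winning condition is Borel. By Martin's theorem that Borel games with countably many moves are determined [Ma75], one of the players has a winning strategy. It remains to prove two claims.

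**Claim 1** If the Describer has a winning strategy in every $\Gamma_a$, then condition 3 fails.

**Claim 2** If the Forecaster has a winning strategy in some $\Gamma_a$, then condition 1 holds.

*Proof of Claim 1:* Let $Z_0$ compute winning strategies for all the games. Let $Z\ge_TZ_0$, and let $S$ and $a$ be given relative to $Z$. For each $b$ let the Describer follow the winning strategy for $\Gamma_a$ against an enumeration of $\Phi^{S,b}$. This defines a list of partial $Z$-recursive functions, uniformly in $b$. By the relativized recursion theorem, for some $b$ this list is $\varphi^b$. As the Describer wins the play, we have $b\in B_1$ and
$$\mathrm{suc}_{\mathrm{BC}^a}(S,b)\le\Pr Q_{\Phi^{S,b}}(f_b)<h(A_b).$$

*qed Claim 1*

*Proof of Claim 2:* Fix a winning strategy of the Forecaster. A *position* is a finite sequence of complete rounds in which the Forecaster follows it. Let $\Phi(P)$ be the forecast at position $P$. Call a program *fresh at $P$* if it is still empty there. A position $P'$ is *$Y$-reachable from $P$* if it equals or continues $P$, and every program extended after $P$ belongs to $Y$ and is fresh at $P$. Define
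$$v(P,\gamma,Y)=\sup\bigl\{\Pr E_{\Phi(P')}(\gamma,\beta)\bigm|\beta\sqsupset\gamma,\ P'\text{ is }Y\text{-reachable from }P\bigr\}.$$
This is the amount of error that the Describer can provoke by spending fresh programs from $Y$. It is monotone in $Y$. Since positions are finite, it is the supremum of its values on the finite subsets of $Y$.

List all pairs of a position and a binary string as $(P^j,\gamma^j)$, $j\in\mathbb N$, and put
$$w(m,D)=\min_{j\le m}v(P^j,\gamma^j,D).$$
This is a weighting. The finite subsets of $Y$ are closed under union, so the same formula holds with $Y$ in place of $D$. Therefore
$$w^*(Y)=\inf_{P,\gamma}v(P,\gamma,Y).$$

We have to show $w^*(Y)\ge w^*(Y\setminus A)+h(A)$ whenever $A\subseteq Y$. For finite $A$ this follows from $h(A)=0$. Let $A$ be infinite, and fix $P$, $\gamma$ and a real $c<w^*(Y\setminus A)$. It suffices to prove
$$v(P,\gamma,Y)\ge c+h(A).\tag{$*$}$$

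Let $A'$ consist of the members of $A$ that are fresh at $P$. This is a cofinite subset of $A$. We continue the play from $P_0=P$, starting with $\gamma_0=\gamma$.

*Step $s$:* We know that $v(P_s,\gamma_s,Y\setminus A)>c$. So there are a position $P'$, which is $(Y\setminus A)$-reachable from $P_s$, and a string $\gamma_{s+1}\sqsupset\gamma_s$ with
$$\Pr E_{\Phi(P')}(\gamma_s,\gamma_{s+1})>c.$$
The Describer moves to $P'$. In one further round, the Describer extends the first $s+1$ programs of $A'$ to $\gamma_{s+1}$. This is legal, because each of them is empty or equal to $\gamma_s$. Let $P_{s+1}$ be the resulting position.

*End Step $s$*

A program outside $A'$ is extended in at most one of these steps, because afterwards it is no longer fresh. So exactly the programs in $A'$ become infinite, and all of them equal $f=\bigcup_s\gamma_s$. The Forecaster wins this play. Its final forecast $\Phi$ therefore satisfies
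$$\Pr Q_\Phi(f)\ge h(A')=h(A).$$
By Lemma 3.2, $\sup_{\beta\sqsupset\gamma}\Pr E_\Phi(\gamma,\beta)\ge c+h(A)$. Finally, $\Phi$ is the increasing union of the forecasts $\Phi(P_s)$, and every $P_s$ is $Y$-reachable from $P$. This proves $(*)$.

*qed Claim 2*

*qed Theorem 5.1*

By a *family* we mean a nonempty collection $F$ of infinite subsets of $\mathbb N$ that is closed under finite changes. Put
$$B_F=\{b\in B_1\mid A_b\in F\},\qquad\delta(F)=\sup_w\,\inf_{A\in F}w_*(A),$$
where $w$ ranges over all weightings. The definition of $\delta(F)$ involves neither learning nor computability.

**Corollary 5.2** *Let $F$ be a Borel family. Then $\delta(F)\in\{0,1,\frac12,\frac13,\ldots\}$. For all sufficiently strong oracles, and for each of CONS-TOTAL, EX and BC$^a$, the best success probability that can be guaranteed on $B_F$ is $\delta(F)$. If $\delta(F)=1/k$, then for these oracles $k$ is the least size of a team successful on $B_F$.*

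**Proof:** For $0<p\le1$ let $h_p$ be $p$ times the indicator function of $F$. If $p>\delta(F)$, then $h_p$ violates condition 1 of Theorem 5.1, and hence condition 3. Apply this to all rational $p>\delta(F)$. It follows that, for all sufficiently strong oracles, no probability above $\delta(F)$ can be guaranteed.

If $\delta(F)>0$, choose $k$ with $1/(k+1)<\delta(F)\le1/k$. For all sufficiently strong oracles, Theorem 3.1 gives a team of size $k$, and thus probability $1/k$. Hence $\delta(F)=1/k$. A smaller team would give a larger probability.

*qed Corollary 5.2*

## 5.2 Filters

Some kinds of repetition carry no information, because they can be added to any description.

**Definition 5.2 (Absorption)** *A family $F$ absorbs $\kappa:\mathbb N\to\mathbb N$ if it contains every set $A$ with the following property: for almost all $n$, almost all $i$ with $\kappa(i)=n$ belong to $A$.*

**Lemma 5.3** *If $F$ absorbs a recursive function, then there is a recursive function $t$ such that $t(b)\in B_F$ and $\mathcal R_{t(b)}=\mathcal R_b$ for all $b\in B_1$. Consequently no positive BC$^a$-success probability can be guaranteed on $B_F$.*

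**Proof:** Let $F$ absorb the recursive function $\kappa$. The program $\varphi^{t(b)}_i$ searches for a $j\le\kappa(i)$ such that $\varphi^b_j$ is defined on $0,\ldots,i$. It then simulates the first such $\varphi^b_j$ found.

Let $b\in B_1$. Every total program in the new list computes $f_b$. Fix $n\ge\min A_b$. For all sufficiently large $i$ with $\kappa(i)=n$, the search succeeds and can find only total programs. Thus $t(b)\in B_F$.

If $S$ guaranteed probability $p>0$ on $B_F$, then $S(t(b),\cdot)$ would guarantee it on $B_1$. This contradicts Theorem 4.1, applied with all $p_j<p$.

*qed Lemma 5.3*

All filters below are proper and contain the cofinite sets. We use the following theorem of Laczkovich and Recław [LR09], obtained also by Debs and Saint Raymond [DS09]. *For a Borel filter $F$ with dual ideal $F^\circ=\{\mathbb N\setminus A\mid A\in F\}$, one of the following holds:*

- *some $F_\sigma$ set contains $F$ and is disjoint from $F^\circ$;*
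- *under some bijection $\mathbb N\to\mathbb N^2$, every subset of $\mathbb N^2$ with almost all vertical sections finite has its preimage in $F^\circ$.*

**Theorem 5.4** *For every Borel filter $F$ exactly one of the following holds for all sufficiently strong oracles:*

1. *One deterministic strategy succeeds on all of $B_F$ under CONS-TOTAL.*
2. *Every description in $B_1$ can be transformed effectively into a description in $B_F$ with the same recursive core.*

*In the first case $\delta(F)=1$, and in the second $\delta(F)=0$.*

**Proof:** In the second alternative of the cited theorem, $F$ absorbs the first coordinate of the bijection. So the relativized Lemma 5.3 applies.

In the first alternative there are compact sets $K_0\subseteq K_1\subseteq\cdots$ which cover $F$ and are disjoint from $F^\circ$. Let $w(m,D)=1$ if $D$ meets every member of $K_m$, and $w(m,D)=0$ otherwise. This is a weighting.

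Let $A\in F$ and $Y\supseteq A$. Every member of $K_m$ meets $A$, as it does not belong to $F^\circ$. By compactness, some finite subset of $A$ meets all members of $K_m$. Hence $w^*(Y)=1$. On the other hand $A\in K_m$ for some $m$, and then $w(m,Y\setminus A)=0$. So $w_*(A)=1$, and Theorem 3.1 applies with $k=1$.

The two cases exclude each other by the last paragraph of the proof of Lemma 5.3. The values of $\delta(F)$ follow from Corollary 5.2.

*qed Theorem 5.4*

Useless repetition also occurs without oracles, for a familiar notion of largeness. A set is an *IP$^*$-set* if, for every increasing sequence of positive integers, it contains a nonempty finite sum of distinct terms.

**Corollary 5.5** *Every $b\in B_1$ can be transformed effectively into a description of the same function whose total programs form an IP$^*$-set. So no positive BC$^a$-success probability can be guaranteed on such descriptions.*

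**Proof:** Let $\kappa(i)$ be the exponent of $2$ in $i$, with $\kappa(0)=0$. We show that the family of IP$^*$-sets absorbs $\kappa$. Let $A$ have the property in Definition 5.2, and let an increasing sequence be given. By the pigeonhole principle, every tail of the sequence has a nonempty finite sum divisible by any prescribed power of $2$.

Choose a finite sum $y$ with $n=\kappa(y)$ so large that $A$ contains almost all $i$ with $\kappa(i)=n$. Add to $y$ sums that are divisible by $2^{n+1}$ and come from later and later tails. This gives arbitrarily large finite sums $i$ with $\kappa(i)=n$, and one of them lies in $A$. Now apply Lemma 5.3.

*qed Corollary 5.5*

**Remark** The oracles in Theorem 5.1 cannot be omitted. Let $F$ consist of the arithmetical sets having the property in Definition 5.2 for this $\kappa$. Every $A_b$ is arithmetical, so by the proof of Lemma 5.3 no positive probability can be guaranteed on $B_F$ without an oracle. But $F$ is countable and closed under finite intersections. Hence there is an infinite set $X$ such that $X\setminus A$ is finite for all $A\in F$. Let $w(m,D)$ be $1$ if $D\cap X$ has an element above $m$, and $0$ otherwise. This weighting shows $\delta(F)=1$.

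# 6 Uniform Learning with Respect to the Described Numberings

Finally we interpret hypotheses in $\varphi^b$, as in Corollary 6.3 and Proposition 6.4 of [Zi00]. A strategy must now point to an intact copy and cannot combine several copies. The first assertion below shows that Zilles' cofiniteness condition cannot be relaxed by any unbounded recursive allowance of exceptions.

**Theorem 6.1** *With respect to the hypothesis spaces $\varphi^b$ the following assertions hold.*

1. *Let $e$ be recursive, nondecreasing and unbounded. No finite team succeeds under BC$^*$ on all $b\in B_1$ that satisfy $\operatorname{card}([0,n)\setminus A_b)\le e(n)$ for almost all $n$.*
2. *One probabilistic strategy succeeds under BC with probability $1$ on all $b\in B_1$ with $\sum_{i\notin A_b}1/(i+1)<\infty$.*
3. *For every probabilistic $S$ and every $\varepsilon>0$ there is a $b\in B_1$ with $d_*(A_b)=1$ and $\mathrm{suc}_{\mathrm{BC}^*}(S,b)\le\varepsilon$.*

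**Proof:** The negative assertions share a construction. Let $X_b$ be r.e. in the halting problem, uniformly in $b$. Write
$$i\notin X_b\iff\forall y\,\exists z\,R(b,i,y,z)$$
with $R$ recursive. Let program $i$, on input $x$, return $0$ once it has found witnesses $z$ for all $y\le x$. The recursion theorem gives a $b$ such that $\varphi^b_i=0^\infty$ for $i\notin X_b$, while $\varphi^b_i$ has finite domain for $i\in X_b$.

Let $H$ be the set of hypotheses of a run on this $b$ and $0^\infty$. The run fails under BC$^*$ if $H\subseteq X_b$ or if $H\cap X_b$ is infinite.

*Proof of 1:* We may assume $e(n)\le n/2$. Let $H_1,\ldots,H_k$ be the sets of hypotheses of the team members on $b$ and $0^\infty$. They are r.e. uniformly in $b$. Let $X_b$ consist of

- all elements of those $H_j$ which are finite, and
- for each $j$ and each $l\ge1$, the first $x$ enumerated in $H_j$ with $e(x)\ge2kl$, if there is one.

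This is a $\Sigma^0_2$ definition. Each $H_j$ is contained in $X_b$ or meets it infinitely often, so every member fails on the fixed point $b$. The first clause contributes finitely many numbers, and the second contributes at most $e(n)/2$ numbers below $n$. Thus $b$ belongs to $B_1$ and satisfies the stated bound.

*Proof of 2:* In step $n$ put out a uniformly random number from $[2^n,2^{n+1})$. The probability that it lies outside $A_b$ is at most twice the sum of $1/(i+1)$ over the $i\notin A_b$ in that interval. By the Borel–Cantelli lemma, almost surely only finitely many hypotheses are wrong.

*Proof of 3:* We may assume that $\varepsilon$ is rational. Let $H$ be the random set of hypotheses of $S$ on $b$ and $0^\infty$. For recursive $W$, the event "$H$ meets $W$" is effectively open. So with the halting problem as an oracle we can compute, to any precision, the probabilities of Boolean combinations of such events. Using this oracle we enumerate $X_b=X'\cup X''$.

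The set $X'$ deals with finite $H$. For every $j\in\mathbb N$ with $j\varepsilon<1$, search for an $m$ with $\Pr(H\subseteq[0,m))>j\varepsilon$. If one is found, put $[0,m)$ into $X'$. Then $X'$ is finite. Since $\Pr(H\subseteq[0,m))$ increases to $\Pr(H\text{ is finite})$, we have
$$\Pr(H\text{ is finite and }H\not\subseteq X')\le\varepsilon.$$

The set $X''$ is built in phases $l=1,2,\ldots$, using a pointer $N$ which starts at $0$.

*Phase $l$:* Let $C$ be the event that $H$ contains a number put into $X''$ so far in this phase. Let $V$ be the event that $C$ fails and $H$ has an element $\ge N$. Approximate $\Pr V$ until one of the inequalities $\Pr V<2^{1-l}$ and $\Pr V>2^{-l}$ is confirmed. In the first case end the phase.

In the second case there are $r<l$ and $N'>N$, with $l$ dividing $N'-N$, such that
$$\Pr\bigl(C\text{ fails and }H\text{ meets }W\bigr)>2^{-l}/l,\qquad\text{where }W=\{i\in[N,N')\mid i\equiv r\bmod l\}.$$
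Find such $r$ and $N'$, put $W$ into $X''$, set $N=N'$, and repeat with the updated events $C$ and $V$.

*End Phase $l$*

Each repetition increases $\Pr C$ by more than $2^{-l}/l$, so every phase ends. In phase $l$ the pointer passes finitely many blocks of length $l$, and each block receives exactly one element of $X''$. Thus $X_b$ has density $0$.

The probability that $H$ is infinite and misses all numbers chosen in phase $l$ is below $2^{1-l}$. Different phases choose disjoint sets. By the Borel–Cantelli lemma, almost surely $H$ is finite or $H\cap X''$ is infinite. Hence $S$ succeeds on the fixed point $b$ with probability at most $\varepsilon$.

*qed Theorem 6.1*

For $e(n)=\lfloor\sqrt n\rfloor$ the descriptions in the first assertion satisfy the hypothesis of the second. On this description set one probabilistic strategy succeeds almost surely, although no finite team succeeds. So the correspondence between probability and team size in Corollary 4.3 depends on the choice of the hypothesis space.
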